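\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Uniform Large Deviation Principle for Infinite Swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel tempering accelerates Monte Carlo sampling by exchanging
configurations between simulations run at different temperatures. For jump
Markov dynamics, Dupuis, Liu, Plattner and Doll showed that if the swap rate
tends to infinity with the time horizon, at any speed, then the empirical
measure obeys the large deviation principle of the infinite swapping limit. We
give a short and elementary proof of this theorem. It rests on the fact that a
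swap does not change a symmetric function. This yields a family of observables
whose exponential moments can be read off for all large swap rates at once, and
both large deviation bounds follow from that single estimate. No control
representation, averaging theorem or ergodic theorem is needed, and the rate
function is obtained in closed form at every measure.
\end{abstract}

\section{Introduction}

Averages under a Gibbs density proportional to $e^{-V/\tau}$ are commonly
estimated from the empirical measure of a Markov process that preserves this
density. At low temperature $\tau$ the process lingers in the wells of $V$, and
the estimate converges slowly. Parallel tempering \cite{gey,swewan} runs a
second copy at a higher temperature, and proposes at some rate $a$ to swap the
two configurations.

Dupuis, Liu, Plattner and Doll \cite{dlpd} proposed to judge such schemes by
the large deviation rate of the empirical measure. They found that the rate
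increases with $a$ to a limit $I^{\infty}$, and they constructed a scheme
without swaps, called infinite swapping, that attains the limit. Their main
theorem \cite[Theorem 4.1]{dlpd} concerns pure jump dynamics. It states that
$I^{\infty}$ governs the empirical measure on $[0,T]$ for every choice of swap
rates $a_{T}\in[0,\infty]$ with $a_{T}\rightarrow\infty$.

The proof in \cite{dlpd}, which is the only one we know of, uses the weak
convergence method. It passes to a process that swaps temperatures, represents
Laplace functionals by a control problem with four relative entropy costs, and
separates three regimes for the number of jumps. It then averages the fast
variable under the controls for one bound, and constructs an ergodic controlled
process for the other. Large deviations for a single, fixed jump process were
later treated by Dupuis and Liu \cite{dupliu} with the same method, and by
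Basile and Bertini \cite{basber} through the empirical flow. The rate functions
of swapping schemes are studied further in \cite{ddn,luvan}, and the limit
$a\rightarrow\infty$ in distribution is established for general dynamics in
\cite{diamul}.

The aim of this paper is to give a direct proof. Let $\alpha$ be the kernel of
the ordinary jumps, and let $u$ be a positive function that is symmetric in the
two particles. Since swaps leave $u$ unchanged, the observable
$W_{u}=1-\alpha u/u$ has exponential moments of order one, whatever the swap
rate. Perturbing $u$ by a term of order $1/a$ adds to $W_{u}$ a Lagrange
multiplier for the constraint that fast swapping imposes. The resulting
observables are numerous enough to recover $I^{\infty}$ as a supremum, which
gives the upper bound. Moreover, the linear functional defined by $W_{u}$
touches $I^{\infty}$ at exactly one measure. The upper bound then forces the
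exponential moment of $W_{u}$ to come from a neighborhood of that measure, and
this gives the lower bound.

The devices involved are classical. Test functions of the form
$-\mathcal{L}u/u$ and the covering argument for the upper bound are due to
Donsker and Varadhan \cite{donvar}. The correction of order $1/a$ is a
perturbed test function in the sense of Kurtz \cite{kur,fenkur}. Deducing the
lower bound at exposed points from the upper bound is the method of
G\"{a}rtner, Ellis and Baldi \cite[Sections 2.3 and 4.5]{demzei}. The identity
(\ref{eq:square}) below is a ground state representation (see, e.g.,
\cite{frasei}), and a formula that separates the singular part of the measure
appears for a fixed process in \cite{basber}. Our contribution is the choice of
a class of observables with which these devices settle the two-scale problem,
without any eigenvalue problem or law of large numbers. The proof of the
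theorem does not invoke a result from any of these works.

Section \ref{sec:model} describes the models and states the theorem, and
Section \ref{sec:proof} contains the whole proof. As in \cite{dlpd}, the proof
is for a compact state space. An appendix, on which the proof does not depend,
examines the assumptions. In particular, it shows that the theorem is false on
$\mathbb{R}^{d}$ and proves the part of it that remains true there.

\section{Jump Markov models with two temperatures}
\label{sec:model}

\subsection{Model setup}

Let $S=S_{1}\times S_{1}$, with $S_{1}\subset\mathbb{R}^{d}$ convex and
compact. The space $\mathcal{P}(S)$ of probability measures carries the
topology of weak convergence, denoted by $\Rightarrow$, and is compact. We
write $C_{b}(S)$ for the bounded continuous functions, $\nu(f)$ for
$\int f\,d\nu$, and $f\nu$ for the measure with density $f$ relative to $\nu$.
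For $x=(x_{1},x_{2})\in S$ let $x^{R}\doteq(x_{2},x_{1})$. Let
$f^{R}(x)\doteq f(x^{R})$, and let $\nu^{R}$ be the image of $\nu$ under
$x\mapsto x^{R}$. A function is called \emph{symmetric} if $f=f^{R}$.

For $i=1,2$ let $\pi_{i}$ be an almost everywhere positive probability density
on $S_{1}$. Let $\alpha_{i}$ be a Feller transition kernel on $S_{1}$ that has
a uniformly bounded Lebesgue density and is in detailed balance with $\pi_{i}$.
This is the setting of \cite[Section 4 and Appendix]{dlpd}. Put
\[
\pi(x)\doteq\pi_{1}(x_{1})\pi_{2}(x_{2}),\qquad\mu(dx)\doteq\pi(x)dx,\qquad
\alpha(x,dy)\doteq\alpha_{1}(x_{1},dy_{1})\alpha_{2}(x_{2},dy_{2}),
\]
and let $\alpha f(x)\doteq\int f(y)\alpha(x,dy)$ and
$m(dx\,dy)\doteq\mu(dx)\alpha(x,dy)$. The infinite swapping weight and the
Metropolis acceptance probability are
\begin{equation}
\rho\doteq\frac{\pi}{\pi+\pi^{R}},\qquad
g\doteq1\wedge\frac{\pi^{R}}{\pi}=\frac{\rho^{R}}{\rho\vee\rho^{R}}.
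\label{eq:rho}
\end{equation}
[On the null set where $\pi+\pi^{R}=0$, $\rho$ may take any values in $[0,1]$
with $\rho+\rho^{R}=1$, and $g$ is given by the last expression.] We take
$\rho$ to be continuous, as it is for Gibbs densities with a continuous
potential. Subsection \ref{sec:measurable} reduces the case of a measurable
$\rho$ to this one. The following properties are immediate.

\begin{enumerate}
\item[(P1)] The measure $\mu$ charges every nonempty open set and is equivalent
to $\mu^{R}$. The function $\rho:S\rightarrow[0,1]$ is continuous,
$\rho+\rho^{R}=1$, and $\mu=\rho\,(\mu+\mu^{R})$.

\item[(P2)] The kernel $\alpha$ is Feller, $\alpha(x,\cdot)\ll\mu$ for every
$x$, and $m(dx\,dy)$ is invariant under the interchange of $x$ and $y$.
\end{enumerate}

\subsection{Finite and infinite swapping models}

For $a\in[0,\infty)$, parallel tempering is the jump process $X^{a}$ whose
generator and empirical measure are
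\[
\mathcal{L}^{a}f\doteq\alpha f-f+ag\,(f^{R}-f),\qquad
\eta_{T}^{a}(f)\doteq\frac{1}{T}\int_{0}^{T}f(X^{a}(t))\,dt.
\]
To describe the case $a=\infty$, introduce the weighted average
\[
\Pi f\doteq\rho f+\rho^{R}f^{R}.
\]
The function $\Pi f$ is symmetric, $\Pi\Pi f=\Pi f$, and $\Pi(uf)=u\,\Pi f$
whenever $u$ is symmetric. The infinite swapping process $Y^{\infty}$ jumps at
rate one with the kernel
\[
\rho(x)\,\alpha_{1}(x_{1},dy_{1})\alpha_{2}(x_{2},dy_{2})
+\rho(x^{R})\,\alpha_{2}(x_{1},dy_{1})\alpha_{1}(x_{2},dy_{2}).
\]
Its generator and its weighted empirical measure are
\[
\mathcal{L}^{\infty}f\doteq\rho\,\alpha f+\rho^{R}(\alpha f^{R})^{R}-f,\qquad
\eta_{T}^{\infty}(f)\doteq\frac{1}{T}\int_{0}^{T}\Pi f(Y^{\infty}(t))\,dt.
\]

\subsection{Explicit form of rate function}

For a probability measure $\nu=\theta\mu$ define
\[
I_{\mathrm{ac}}(\nu)\doteq
\begin{cases}
1-\int\sqrt{\theta(x)\theta(y)}\,m(dx\,dy) &
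\text{if }\theta=\theta^{R}\ \nu\text{-a.e.,}\\
\infty & \text{otherwise.}
\end{cases}
\]
Because $\mu$ and $\mu^{R}$ are equivalent, the condition in the first line is
the same as $\theta=\theta^{R}$ $\mu$-a.e. The rate function of \cite{dlpd} is
given by this formula, extended to $\mathcal{P}(S)$ by lower semicontinuous
regularization:
\[
I^{\infty}(\nu)\doteq\inf\Big\{\liminf_{n\rightarrow\infty}
I_{\mathrm{ac}}(\nu_{n}):\nu_{n}\ll\mu,\ \nu_{n}\Rightarrow\nu\Big\}.
\]

The regularization can be computed. For a finite measure $\nu$ let
$\nu\Pi\doteq\rho\,(\nu+\nu^{R})$, so that $(\nu\Pi)(f)=\nu(\Pi f)$. We call
$\nu$ \emph{balanced} if $\nu\Pi=\nu$, or equivalently if
$\rho^{R}\nu=\rho\nu^{R}$. Write $\nu=\theta\mu+\nu_{s}$ with
$\nu_{s}\perp\mu$. By (P1) reflection respects this decomposition, and so $\nu$
is balanced exactly when both parts are. Since $\rho^{R}\mu=\rho\mu^{R}$ and
$\rho^{R}>0$ $\mu$-a.e., the part $\theta\mu$ is balanced exactly when
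$\theta=\theta^{R}$ $\mu$-a.e. Hence the function
\begin{equation}
I(\nu)\doteq
\begin{cases}
1-\int\sqrt{\theta(x)\theta(y)}\,m(dx\,dy) &
\text{if }\nu=\theta\mu+\nu_{s}\text{ is balanced,}\\
\infty & \text{otherwise}
\end{cases}
\label{eq:I}
\end{equation}
extends $I_{\mathrm{ac}}$ to $\mathcal{P}(S)$. The following is
\cite[Theorem 4.1]{dlpd}, together with the identification of $I^{\infty}$. The
choice $a_{T}\equiv\infty$ gives the statement for the infinite swapping model
itself.

\begin{theorem}
\label{thm:main}
Let $a_{T}\in[0,\infty]$ satisfy $a_{T}\rightarrow\infty$ as
$T\rightarrow\infty$. Let the initial distributions be arbitrary, possibly
depending on $T$. Then $\eta_{T}\doteq\eta_{T}^{a_{T}}$ satisfies the large
deviation principle with rate function $I^{\infty}$, and $I^{\infty}=I$. That
is, $I$ has compact level sets, and for all closed $F$ and open $O$ in
$\mathcal{P}(S)$,
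\begin{align}
\limsup_{T\rightarrow\infty}\frac{1}{T}\log P\{\eta_{T}\in F\}
& \leq-\inf_{\nu\in F}I(\nu),\label{eq:UB}\\
\liminf_{T\rightarrow\infty}\frac{1}{T}\log P\{\eta_{T}\in O\}
& \geq-\inf_{\nu\in O}I(\nu).\label{eq:LB}
\end{align}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Let $\mathcal{U}$ be the set of symmetric $u\in C_{b}(S)$ with $\inf u>0$, and
define
\[
W_{u}\doteq1-\frac{\alpha u}{u},\qquad
\mathcal{H}\doteq\{W_{u}+f-\Pi f:u\in\mathcal{U},\ f\in C_{b}(S)\}.
\]
By (P1) and (P2), $\mathcal{H}\subset C_{b}(S)$.

\subsection{Preliminary results}

\subsubsection{Exponential moments}

The first lemma contains everything we need to know about the processes.

\begin{lemma}
\label{lem:moment}
For each $H\in\mathcal{H}$ there is $C<\infty$ such that
\[
\big|\log Ee^{T\eta_{T}^{a}(H)}\big|\leq C(1+T/a)
\]
for all $a\in[1,\infty]$, all $T>0$ and all initial distributions. In
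particular, $Ee^{T\eta_{T}(H)}=e^{o(T)}$.
\end{lemma}

\begin{proof}
For a jump process $Z$ with bounded generator $\mathcal{L}$, and bounded
measurable $k$ and $w$, the Feynman--Kac formula states that
\[
E_{x}\Big[e^{\int_{0}^{T}k(Z(t))dt}\,w(Z(T))\Big]=e^{T(\mathcal{L}+k)}w(x).
\]
If $\inf w>0$ and $k=-\mathcal{L}w/w$, then $(\mathcal{L}+k)w=0$ and the right
side equals $w(x)$. Therefore, for any initial distribution,
\begin{equation}
\frac{\inf w}{\sup w}\leq
E\exp\Big\{-\int_{0}^{T}\frac{\mathcal{L}w}{w}(Z(t))\,dt\Big\}
\leq\frac{\sup w}{\inf w}.
\label{eq:FK}
\end{equation}

Let $H=W_{u}+f-\Pi f$. For $a=\infty$ take $w=u$. Since $u$ is symmetric,
\[
-\frac{\mathcal{L}^{\infty}u}{u}=1-\frac{\Pi\alpha u}{u}=\Pi W_{u}=\Pi H,
\]
and the claim is (\ref{eq:FK}). For $a<\infty$ take $w=ue^{h/a}$ with
$h\doteq(\rho\vee\rho^{R})f$. Then
\[
-\frac{\mathcal{L}^{a}w}{w}
=1-\frac{\alpha w}{w}+ag\big(1-e^{(h^{R}-h)/a}\big)
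=W_{u}+g\,(h-h^{R})+O(1/a)
\]
uniformly on $S$. By (\ref{eq:rho}), $g\,(h-h^{R})=\rho^{R}(f-f^{R})=f-\Pi f$,
so the right side is $H+O(1/a)$. Since $\sup w/\inf w$ is bounded for $a\geq1$,
the claim again follows from (\ref{eq:FK}).
\end{proof}

\subsubsection{Properties of the rate function}

We first note that the assumptions imply irreducibility, in the following form.

\begin{enumerate}
\item[(P3)] If $q$ is measurable and $q(x)=q(y)$ for $m$-a.e.\ $(x,y)$, then
$q$ is constant $\mu$-a.e.
\end{enumerate}

\noindent
Indeed, given a bounded measurable $f$, choose $f_{n}\in C_{b}(S)$ with
$\int|f_{n}-f|\,dx\rightarrow0$. As $\alpha$ has a bounded density,
$\alpha f_{n}\rightarrow\alpha f$ uniformly, and so $\alpha f$ is continuous.
Now if $A=\{q>c\}$, then $\alpha1_{A}=1_{A}$ $\mu$-a.e. The continuous function
$\alpha1_{A}$ thus takes only the values $0$ and $1$, and it is constant
because $S$ is connected. Hence $\mu\{q>c\}\in\{0,1\}$ for every $c$, which
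proves (P3).

The next lemma says that $I$ is the upper envelope of the linear functionals in
$\mathcal{H}$, and that each $W_{u}$ touches $I$ at a single point.

\begin{lemma}
\label{lem:dual}
Let $\nu\in\mathcal{P}(S)$.
\begin{enumerate}
\item[(a)] $I(\nu)=\sup_{H\in\mathcal{H}}\nu(H)$.

\item[(b)] If $u\in\mathcal{U}$ and $\mu(u^{2})=1$, then $I(\nu)=\nu(W_{u})$ if
and only if $\nu=u^{2}\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\nu$ is not balanced, then $\nu(f-\Pi f)\neq0$ for some $f\in C_{b}(S)$.
Taking multiples of $f$ gives (a), and both statements in (b) are false. So let
$\nu=v^{2}\mu+\nu_{s}$ be balanced, with $v\geq0$ finite and symmetric. Then
$\nu(W_{u}+f-\Pi f)=\nu(W_{u})$. For $u\in\mathcal{U}$ we have
\begin{align}
I(\nu)-\nu(W_{u})
& =\nu\Big(\frac{\alpha u}{u}\Big)-\mu(v\,\alpha v)\nonumber\\
& =\nu_{s}\Big(\frac{\alpha u}{u}\Big)+\frac{1}{2}\int u(x)u(y)
\Big(\frac{v(x)}{u(x)}-\frac{v(y)}{u(y)}\Big)^{2}m(dx\,dy),
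\label{eq:square}
\end{align}
as one sees by expanding the square and using the symmetry of $m$. This is
nonnegative. By (P3) it vanishes exactly when $\nu_{s}=0$ and $v/u$ is constant
$\mu$-a.e., which proves (b).

For (a) it remains to make (\ref{eq:square}) arbitrarily small. Let $N$ be a
$\mu$-null set that carries $\nu_{s}$ and is invariant under reflection. Fix
$n\geq1$ and consider the symmetric function
\[
u\doteq(v+1/n)\wedge n\ \text{ off }N,\qquad u\doteq n^{2}\ \text{ on }N.
\]
Since $\alpha(x,N)=0$, we have $\alpha u\leq(\alpha v+1/n)\wedge n$ everywhere.
Off $N$ it follows that $v^{2}\alpha u/u\leq v(\alpha v+1/n)$ where $v\leq n$,
and that $\alpha u/u\leq1$ where $v>n$. On $N$ we have $\alpha u/u\leq1/n$.
Using $\mu(v)\leq1$, we obtain
\[
\nu\Big(\frac{\alpha u}{u}\Big)-\mu(v\,\alpha v)
\leq\frac{2}{n}+\int_{\{v>n\}}v^{2}\,d\mu,
\]
which tends to $0$ as $n\rightarrow\infty$. To replace $u$ by an element of
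$\mathcal{U}$, take continuous $u_{j}:S\rightarrow[1/n,n^{2}]$ that converge to
$u$ a.e.\ with respect to $\mu+\mu^{R}+\nu+\nu^{R}$. Passing to
$(u_{j}+u_{j}^{R})/2$, we may assume $u_{j}\in\mathcal{U}$. By bounded
convergence and (P2), $\alpha u_{j}\rightarrow\alpha u$ everywhere, and
therefore $\nu(\alpha u_{j}/u_{j})\rightarrow\nu(\alpha u/u)$.
\end{proof}

The points of contact in part (b) suffice to approximate any measure of finite
rate.

\begin{lemma}
\label{lem:dense}
If $I(\nu)<\infty$, then there are $u_{n}\in\mathcal{U}$ with
$\mu(u_{n}^{2})=1$ such that $u_{n}^{2}\mu\Rightarrow\nu$ and
$\limsup_{n}I(u_{n}^{2}\mu)\leq I(\nu)$.
\end{lemma}

\begin{proof}
Write $\nu=\theta\mu+\nu_{s}$, and spread the singular part over balls of
radius $1/n$ by setting
\[
\gamma_{n}\doteq\int\mu\big(\cdot\,|\,B(x,1/n)\big)\,\nu_{s}(dx).
\]
Then $\gamma_{n}\ll\mu$ and $\gamma_{n}\Rightarrow\nu_{s}$. Since $\Pi$
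preserves $C_{b}(S)$, also $\gamma_{n}\Pi\Rightarrow\nu_{s}\Pi=\nu_{s}$. The
probability measures $\theta\mu+\gamma_{n}\Pi$ are thus balanced and absolutely
continuous, and they converge to $\nu$. Their densities are at least $\theta$,
so by (\ref{eq:I}) their rates are at most $I(\nu)$.

By a diagonal argument we may therefore assume $\nu=v^{2}\mu$ with $v\geq0$
symmetric. Approximate $v$ in $L^{2}(\mu+\mu^{R})$ by nonnegative functions in
$C_{b}(S)$. After symmetrizing, adding small constants and normalizing, we get
$u_{n}\in\mathcal{U}$ with $\mu(u_{n}^{2})=1$ and $u_{n}\rightarrow v$ in
$L^{2}(\mu)$. Then $u_{n}^{2}\mu\Rightarrow\nu$. Since $\alpha$ is a
contraction on $L^{2}(\mu)$, also
$I(u_{n}^{2}\mu)=1-\mu(u_{n}\,\alpha u_{n})\rightarrow I(\nu)$.
\end{proof}

By Lemma \ref{lem:dual}(a) and $0\in\mathcal{H}$, the function $I$ is
nonnegative and lower semicontinuous. Its level sets are therefore compact.
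Since $I$ extends $I_{\mathrm{ac}}$, lower semicontinuity also gives
$I\leq I^{\infty}$, and Lemma \ref{lem:dense} gives the reverse inequality.
Thus $I^{\infty}=I$.

\subsection{Upper bound}

We allow an exponential weight, so that the same estimate serves for the lower
bound.

\begin{lemma}
\label{lem:upper}
Let $F\subset\mathcal{P}(S)$ be compact, $k\in C_{b}(S)$ and $c\in\mathbb{R}$.
If $I(\nu)-\nu(k)>c$ for all $\nu\in F$, then
\[
E\big[e^{T\eta_{T}(k)}1_{\{\eta_{T}\in F\}}\big]\leq e^{-cT+o(T)}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dual}(a) the open sets $\{\nu:\nu(H)-\nu(k)>c\}$,
$H\in\mathcal{H}$, cover $F$. If $H_{1},\ldots,H_{n}$ give a finite subcover,
then
\[
e^{T\eta_{T}(k)}1_{\{\eta_{T}\in F\}}
\leq e^{-cT}\sum_{j=1}^{n}e^{T\eta_{T}(H_{j})}.
\]
Take expectations and apply Lemma \ref{lem:moment}.
\end{proof}

Closed subsets of $\mathcal{P}(S)$ are compact. Taking $k=0$ and letting
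$c\uparrow\inf_{F}I$ proves (\ref{eq:UB}).

\subsection{Lower bound}
\label{sec:lower}

Let $O$ be open. By Lemma \ref{lem:dense} it is enough to show that the left
side of (\ref{eq:LB}) is at least $-I(\nu^{\ast})$ whenever
$\nu^{\ast}=u^{2}\mu\in O$ with $u\in\mathcal{U}$. Fix $\varepsilon>0$. Since
$\nu^{\ast}(W_{u})=I(\nu^{\ast})$, we may shrink $O$ around $\nu^{\ast}$ so
that $\nu(W_{u})<I(\nu^{\ast})+\varepsilon$ for all $\nu\in O$.

By Lemma \ref{lem:dual}, the lower semicontinuous function
$\nu\mapsto I(\nu)-\nu(W_{u})$ is strictly positive on the compact set $O^{c}$,
and so it exceeds some $c>0$ there. Lemmas \ref{lem:moment} and \ref{lem:upper}
now give
\begin{align*}
e^{T(I(\nu^{\ast})+\varepsilon)}P\{\eta_{T}\in O\}
& \geq Ee^{T\eta_{T}(W_{u})}
-E\big[e^{T\eta_{T}(W_{u})}1_{\{\eta_{T}\in O^{c}\}}\big]\\
& \geq e^{o(T)}-e^{-cT+o(T)}=e^{o(T)}.
\end{align*}
As $\varepsilon$ is arbitrary, (\ref{eq:LB}) follows, and Theorem
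\ref{thm:main} is proved.\hfill$\square$

\section{Appendix}

\subsection{Unbounded state space}

The theorem in \cite{dlpd} is stated on $\mathbb{R}^{d}$ and proved for compact
$S_{1}$, with the comment that a Lyapunov function would handle the general
case. In fact compactness cannot be dropped. Let $S_{1}=\mathbb{R}^{d}$ and
keep the other assumptions. The proofs of (P3), of Lemmas
\ref{lem:moment}--\ref{lem:upper} and of $I^{\infty}=I$ did not use the
compactness of $S$, so these statements still hold. But $I(\delta_{x}\Pi)=1$
for every $x$, and so the level set $\{I\leq1\}$ is never compact. The upper
bound for closed sets can fail as well, even for a quadratic potential.

\begin{example}
Let $\pi_{i}$ be centered Gaussian densities, let
$\alpha_{i}(x_{i},dy_{i})=\pi_{i}(y_{i})dy_{i}$, and let $a_{T}=\infty$. For
$n\geq4$ let $F_{n}$ be the closed set of probability measures that are
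supported on at most $n^{2}$ points and give mass at least $1/2$ to
$\{|x|\geq\log n\}$. A tight set meets only finitely many $F_{n}$, so
$F\doteq\bigcup_{n}F_{n}$ is closed. Its elements are singular, and hence
$I\geq1$ on $F$. Suppose that $Y^{\infty}$ makes exactly one jump in $[0,1]$,
which lands in $\{|x|\geq\log n\}$, no jump in $(1,1+n/2]$, and at most $n$
jumps in $(1+n/2,n]$. Then $\eta_{n}^{\infty}\in F_{n}$. This event has
probability $e^{-n/2-O(\log^{2}n)}$, so (\ref{eq:UB}) is false.
\end{example}

The rest of the theorem survives.

\begin{proposition}
Let $S_{1}=\mathbb{R}^{d}$, let $a_{T}\rightarrow\infty$, and fix any initial
distribution $\lambda$. Then (\ref{eq:UB}) holds for compact $F$, and
(\ref{eq:LB}) holds for open $O$.
\end{proposition}

\begin{proof}
The first claim is contained in Lemma \ref{lem:upper}. For the second, suppose
first that $\lambda\leq C\mu$. Choose a continuous symmetric $\psi\geq0$ with
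$\mu(\psi)<\infty$ and $\psi(x)\rightarrow\infty$ as $|x|\rightarrow\infty$.
The sets $K_{r}\doteq\{\nu:\nu(\psi)\leq r\}$ are compact. The generator
$\mathcal{L}^{a}$ is reversible for $\mu^{a}$, where $\mu^{a}\doteq\mu$ if
$a<\infty$ and $\mu^{\infty}\doteq\mu+\mu^{R}$. Given $u\in\mathcal{U}$, the
Feynman--Kac semigroup $Q_{t}\doteq e^{t(\mathcal{L}^{a}-\mathcal{L}^{a}u/u)}$
is therefore self-adjoint in $L^{2}(\mu^{a})$. It preserves positivity and
fixes $u$. Using $1\leq u/\inf u$ twice,
\[
E\big[e^{T\eta_{T}^{a}(W_{u})}\eta_{T}^{a}(\psi)\big]
=\frac{1}{T}\int_{0}^{T}\lambda\big(Q_{t}(\psi\,Q_{T-t}1)\big)\,dt
\leq\frac{C\mu^{a}(u^{2}\psi)}{(\inf u)^{2}}
\leq\frac{2C\mu(u^{2}\psi)}{(\inf u)^{2}}.
\]
On the other hand, $Ee^{T\eta_{T}(W_{u})}\geq\inf u/\sup u$ by (\ref{eq:FK}).
By Markov's inequality there is an $r$, independent of $T$, for which the event
$\{\eta_{T}\notin K_{r}\}$ contributes at most half of this last expectation.
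The argument of Subsection \ref{sec:lower} now applies with the compact set
$K_{r}\setminus O$ in place of $O^{c}$.

Every absolutely continuous initial distribution dominates a positive multiple
of one with bounded density relative to $\mu$, so (\ref{eq:LB}) holds for it
too. Next start from a point $x$, and let $\sigma$ be the time of the first
ordinary jump, which is exponential with mean one. Given the past and the
kernel used for this jump, the new position has one of the three absolutely
continuous laws $\alpha(x,\cdot)$, $\alpha(x^{R},\cdot)$ and
$\alpha(x^{R},\cdot)^{R}$. On $\{\sigma\leq1\}$, the empirical measure formed
over $[\sigma,\sigma+T]$ is within $2/T$ of $\eta_{T}$ in total variation. The
strong Markov property thus gives (\ref{eq:LB}) for the starting point $x$.
Finally, for general $\lambda$ apply Fatou's lemma to
$e^{cT}P_{x}\{\eta_{T}\in O\}$ with $c>\inf_{O}I$.
\end{proof}

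\subsection{Discontinuous weights}
\label{sec:measurable}

We return to compact $S_{1}$ and drop the continuity of $\rho$. Some starting
points must then be excluded. Indeed, altering a continuous $\rho$ at one pair
$x\neq x^{R}$ leaves $I^{\infty}$ unchanged. Yet if $Y^{\infty}$ starts at $x$,
then with probability at least $e^{-T}$ the measure $\eta_{T}^{\infty}$ equals
a fixed measure of infinite rate.

\begin{proposition}
Suppose that $\rho$ is only measurable. There is a set $S_{0}\subset S$ of full
Lebesgue measure such that, if $a_{T}\rightarrow\infty$ and the initial
distributions are carried by $S_{0}$, then $\eta_{T}$ satisfies the large
deviation principle with rate function $I^{\infty}$.
\end{proposition}

\begin{proof}
Once (P1)--(P3) are known, Section \ref{sec:proof} applies to any compact
metric space with a continuous involution. We make $\rho$ continuous by
treating it as a coordinate. Let $\iota(x)\doteq(x,\rho(x))$, let $\hat{\mu}$
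be the image of $\mu$ under $\iota$, and let $\hat{S}\subset S\times[0,1]$ be
the support of $\hat{\mu}$. Put $S_{0}\doteq\iota^{-1}(\hat{S})$ and
\[
(x,r)^{R}\doteq(x^{R},1-r),\qquad\hat{\rho}(x,r)\doteq r,\qquad
\hat{\alpha}f(x,r)\doteq\alpha(f\circ\iota)(x).
\]
Since $\iota(x^{R})=\iota(x)^{R}$, the measures $\hat{\mu}$ and $\hat{\mu}^{R}$
are equivalent, and $\hat{S}$ is invariant under reflection. The kernel
$\hat{\alpha}$ is Feller because $\alpha$ maps bounded measurable functions to
continuous ones, as shown in the proof of (P3). The remaining parts of
(P1)--(P3) are carried over by $\iota$. Hence Theorem \ref{thm:main} holds for
the processes $\iota(X^{a})$ and $\iota(Y^{\infty})$ on $\hat{S}$, with the
rate function $\hat{I}$ given by (\ref{eq:I}).

The projection $p:\mathcal{P}(\hat{S})\rightarrow\mathcal{P}(S)$ is continuous.
Applying the two bounds to $p^{-1}(F)$ and $p^{-1}(O)$ gives the large
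deviation principle for $\eta_{T}$ with the lower semicontinuous rate function
$I^{\prime}(\nu)\doteq\min\{\hat{I}(\hat{\nu}):p\hat{\nu}=\nu\}$. The map $p$
is a bijection between the measures $\hat{\nu}\ll\hat{\mu}$ and the measures
$\nu\ll\mu$, and on these $\hat{I}(\hat{\nu})=I_{\mathrm{ac}}(p\hat{\nu})$.
Thus $I^{\prime}\leq I^{\infty}$ by lower semicontinuity, and Lemma
\ref{lem:dense} on $\hat{S}$ gives $I^{\infty}\leq I^{\prime}$.
\end{proof}

\end{document}
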